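# Algebraic Sequence Preconditioning: Online Prediction of Every Compact Analytic Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal sequence preconditioning provably helps in predicting linear dynamical systems, and experiments suggest that it reaches further. We give a nonlinear form of preconditioning that works for every real-analytic dynamical system with a compact hidden state space. This class includes chaotic systems and recurrent networks, and we assume no stability, observability or genericity. A single deterministic, parameter-free, polynomial-time algorithm has bounded total error when there are no inputs, polylogarithmic total error under smoothed inputs, and vanishing average error under adversarial inputs. All three guarantees tolerate small adversarial disturbances. They fail for infinitely differentiable systems, and under adversarial inputs an error of order $T/\log T$ is unavoidable.

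## 1 Introduction

A sequence predictor sees the inputs and past outputs of an unknown system and must guess the next output. Marsden and Hazan [1] showed that this becomes easier for linear dynamical systems if the target $y_t$ is replaced by a convolution $\sum_i c_iy_{t-i}$ with Chebyshev coefficients. They asked what the general form of such preconditioning is, and they observed gains on nonlinear systems and recurrent networks that their theory does not cover.

The linear theory has since been sharpened [2] and extended to nonexpansive nonlinear systems without inputs [3]. Expanding dynamics remain outside it, and chaos has been proposed as an obstruction to learnability [4]. This leaves the following question.

> *Can one efficient algorithm predict nonlinear systems with hidden state, with no assumption on their stability or observability?*

We show that analyticity suffices. The preconditioner that achieves this is a polynomial in the target and the recent past, whose sign tells on which side of the truth a candidate prediction lies.

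### 1.1 Our results

We consider systems
$$x_t=F(x_{t-1},u_t)+w_t,\qquad y_t=g(x_t)+v_t,\tag{1}$$
where $F$ and $g$ are unknown analytic maps and the hidden state stays in a compact set. Examples include the logistic map, the sampled Lorenz flow on a trapping ellipsoid, and tanh, GRU and LSTM networks with bounded inputs.

One algorithm, told nothing about the system, achieves all three rates in Table 1. In particular, its errors on a noiseless chaotic signal are summable over infinite time.

| Method | Dynamics | Chaos | Inputs | Total error | Dimension-free |
|---|---|---|---|---|---|
| Chebyshev preconditioning [1] | linear, narrow sector | × | adversarial | $\tilde O(T^{11/13})$ | ✓ |
| Second-order version [2] | linear, angular gap | × | adversarial | $O(\log^2T)$ | ✓ |
| Observation spectral filtering [3] | nonexpansive | × | none | $\mathrm{polylog}(Q_\star T)$ | ✓ |
| Theorem 1 | analytic | ✓ | none | $O(1)$ | × |
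| Theorem 2 | analytic | ✓ | smoothed | $\mathrm{polylog}\,T$ | × |
| Theorem 3 | analytic | ✓ | adversarial | $o(T)$ | × |

*Table 1. The bounds of [2, 3] are for squared error, and $Q_\star$ is the condition number of a linear observer. Our constants depend on the system. Dependence on the hidden dimension is unavoidable in this class (Theorem 4).*

### 1.2 Intuition for Algebraic Preconditioning

A fixed convolution cannot handle chaos. If $y_t=2y_{t-1}^2-1$ and $y_0=\cos\theta$ with $\theta$ uniform, then the outputs $\cos(2^t\theta)$ are uncorrelated.

The next candidate is $y_t-P(y_{t-n},\dots,y_{t-1})$ for a polynomial $P$ of degree $k\ge1$. This can require a very high degree. The sinusoids $y_t=A\cos(t\theta+\varphi)$ with $|A|\le1$ are the outputs of a single analytic system. If the residual is at most $\varepsilon$ on all of them, Bernstein's inequality bounds its derivative in $A$ at $A=0$ by $k\varepsilon$. Maximized over $\varphi$, that derivative equals $|Q(e^{i\theta})|$ for a monic polynomial $Q$, which is at least $1$ for some $\theta$. So $k\ge1/\varepsilon$, however long the window is.

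We therefore let the target enter nonlinearly too. Writing $z_t$ for the recent past, we look for a polynomial $R$ with
$$\operatorname{sign}R(z_t,y)=\operatorname{sign}(y_t-y)\qquad\text{whenever }|y-y_t|\ge\varepsilon.\tag{2}$$
Three facts make this work.

1. **The past determines the next output.** Each new way to distinguish two states enlarges an ideal of analytic functions, and such ideals cannot grow forever. This replaces the Cayley–Hamilton theorem.
2. **The degree is small.** On a fine grid, (2) can be achieved with degree $\mathrm{polylog}(1/\varepsilon)$, even if the map from past to future is singular.
3. **Learning is convex.** Condition (2) is linear in the coefficients of $R$.

### 1.3 Related work

The closest guarantee is that of Dogariu, Brahmbhatt and Hazan [3]. It needs no analyticity, but it assumes $1$-Lipschitz dynamics and finite $Q_\star$. We draw on four other lines of work.

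1. *Delay embeddings.* Takens' theorem and its extensions [5, 6, 7] reconstruct or predict a system from a generic observable. When the delay map is an analytic embedding, ordinary polynomials already approximate the predictor quickly. We treat every observable, noninvertible dynamics, and adversarial inputs. Liu and Xiu [8] ask for verifiable conditions under which the ambiguity left by a finite history diminishes. Section 3.1 gives such conditions in our setting.
2. *Algebraic observability.* Ascending chains of ideals are a classical tool for showing that finitely many measurements suffice [9], and Lemma 5 is a direct use of that idea. The dimension count in Lemma 6 follows Sontag [10].
3. *Polynomial thresholds.* We combine signs by the construction of Beigel, Reingold and Spielman [11], which rests on Newman's rational approximation [12] and was applied to learning in [13]. Implicit polynomial representations of nonsmooth functions appear in [14].
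4. *Online learning.* We use weighted majority [15] and combine accuracies in the spirit of chaining [16]. Smoothed adversaries are studied in [17], and for piecewise affine dynamics in [18].

## 2 Main Results

All norms are maximum norms. Let $U=[-1,1]^m$, where $m=0$ means that there are no inputs. Let $X$ be a compact semianalytic subset of a Euclidean space, such as a cube, ball or torus, of dimension $d\ge1$.

An **analytic system** is a pair of maps $F:X\times U\to X$ and $g:X\to[-1,1]^p$ that extend real-analytically to neighborhoods of their domains. A **bounded family** consists of all systems on a given $X$ whose maps extend holomorphically to given complex neighborhoods, with a given bound. Every analytic system lies in some bounded family.

A trajectory obeys (1), with arbitrary $x_0\in X$ and arbitrary disturbances subject to $x_t\in X$ and $y_t\in[-1,1]^p$. In round $t$ the learner sees $u_t$, predicts $\hat y_t$, and then sees $y_t$. Put
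$$\eta_t=\|w_t\|+\|v_t\|,\qquad L_T=\sum_{t=1}^T\|\hat y_t-y_t\|.$$

### 2.1 The Algorithm

Each output coordinate is predicted separately, so we describe the method for a scalar target $y_t$.

A **view** consists of a window length $n$ and a rational matrix $\Pi$ with $r$ rows, each of $\ell_1$ norm at most $1$. It produces the features
$$z_t=\Pi\,(y_{t-n:t-1},u_{t-n:t})\in[-1,1]^r.$$
The window contains all output coordinates and is padded with zeros at the start.

For $\delta=2^{-b}$ let $\Gamma=\delta\mathbb Z\cap[-1,1]$. A bar denotes rounding to $\Gamma$ with error at most $\delta$. The halfspace learner below is that of Maass and Turán (Fact F6 in Appendix A).

> **Algorithm 1: Algebraic preconditioning at accuracy $\varepsilon=2^{-j}$**
>
> Input: a view, a precision $b\ge j+4$, and a degree $k\ge1$. Start the halfspace learner on the monomials of degree at most $k$ over $\Gamma^{r+1}$, and let $R$ be its current hypothesis. In each round:
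>
> 1. Bisect $[-1,1]$ until the interval has length $\delta$. At a midpoint $y$, keep the upper half if $R(\bar z_t,y)>0$ and the lower half otherwise. Predict the final left endpoint.
> 2. Observe $y_t$. If a tested midpoint $y$ with $|y-\bar y_t|\ge\varepsilon/2$ was not classified as $\operatorname{sign}(\bar y_t-y)$, take one such $(\bar z_t,y)$, with that label, as a counterexample.
> 3. If there is a counterexample, test by linear programming whether all counterexamples since the last restart, including this one, are separable. If so, pass it to the learner. Otherwise discard them all and restart.

By convention, degree $k=0$ denotes a lookup table. It predicts $\bar y_s$ for the latest earlier round $s$ of its run with $\bar z_s=\bar z_t$, and $0$ if there is none.

Enumerate the views by $i=1,2,\dots$ so that view $i$ can be written down in time polynomial in $i$. An **expert** at level $j$ is a triple $e=(i,b,k)$ with $b\ge j+4$ and $k\ge0$. It predicts $0$ before round
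$$\tau(e)=i+b+(k+1)^{r+1},$$
and from then on it runs Algorithm 1 or the table.

> **Algorithm 2: Universal algebraic preconditioning**
>
> Level $j\ge1$ starts in round $j$, with weight $2^{-(i+b+k+1)}$ on expert $(i,b,k)$. In round $t$:
>
> 1. Set $s_0=0$. For $j=1,\dots,t$, let $s_j$ be the projection of a weighted median of the level-$j$ predictions onto $[s_{j-1}-6\cdot2^{-j},\,s_{j-1}+6\cdot2^{-j}]$.
> 2. Predict $\hat y_t=s_t$.
> 3. At each level $j\le t$, round $y_t$ to within $2^{-j}$. Halve the weight of each expert whose prediction differs from the rounded value by more than $2\cdot2^{-j}$.

Round $t$ takes $\mathrm{poly}(t)$ bit operations, with an absolute exponent. Indeed, at most $t^4$ experts are running, each with at most $t$ monomials of $O(t^2)$ bits. The waiting experts of a level share one prediction and one weight multiplier.

### 2.2 Guarantees

In Theorems 1 and 2, the constants $C$ and $a$ depend only on the system. They do not depend on the initial state, inputs, disturbances or horizon.

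**Theorem 1 (No inputs).** *For every analytic system without inputs, Algorithm 2 satisfies the following.*

*(a) If $\eta_t\le\eta$ for all $t$, then $L_T\le C+C\eta T$.*

*(b) For arbitrary disturbances, $L_T\le C+C\sum_{t\le T}\eta_t\log^a(2+1/\eta_t)$, where terms with $\eta_t=0$ are zero.*

*(c) Without disturbances, for every $\varepsilon\in(0,1)$, at most $C\log^{O(d^3)}(2/\varepsilon)$ rounds ever have error above $\varepsilon$.*

The order of $\eta$ in (a) is optimal, since fresh observation noise cannot be predicted. Every sequence in $[-1,1]^p$ is a trajectory for suitable disturbances. Thus (b) applies to arbitrary data, against every analytic system simultaneously.

Call the inputs **$\sigma$-smooth**, for $0<\sigma\le1$, if the law of $u_t$ given $u_{1:t-1}$ has density at most $1/\sigma$ relative to the uniform distribution on $U$. For example, an adaptive adversary may choose each input before a small random perturbation is applied.

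**Theorem 2 (Smoothed inputs).** *For every analytic system with $\sigma$-smooth inputs and $\eta_t\le\eta$, Algorithm 2 satisfies*
$$\mathbb E L_T\le C\log^a(2T/\sigma)+C\sigma^{-a}\eta^{1/a}T.$$

**Theorem 3 (Adversarial inputs).** *For every bounded family and every $\varepsilon>0$ there are $\eta>0$ and $T_0$ such that, for every system in the family and every input sequence, Algorithm 2 satisfies*
$$L_T\le\varepsilon T\qquad\text{whenever }T\ge T_0\text{ and }\textstyle\sum_{t\le T}\eta_t\le\eta T.$$
*In particular, without disturbances $L_T=o(T)$ uniformly over the family.*

These theorems are proved in Appendix D.

### 2.3 Lower Bounds

**Theorem 4.** *The following hold for every predictor, randomized or not.*

*(a) There is a noiseless system without inputs, with $F$ polynomial and $g\in C^\infty$, such that for every $T$ some initial state forces $\mathbb EL_T\ge T$.*

*(b) There is a bounded family with $d=3$ and $m=2$ on which noiseless adversarial inputs force worst-case error $\mathbb EL_T=\Omega(T/\log T)$. The same holds for one fixed polynomial system, known to the predictor, if observation noise of size $3^{-T^2}$ is allowed.*

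*(c) For every $d$ there is a noiseless analytic system of dimension $d$ without inputs on which, almost surely, $\Omega(\log^d(1/\varepsilon))$ rounds have error above $\varepsilon$ as $\varepsilon\to0$.*

So analyticity cannot be weakened to smoothness, Theorem 3 admits no rate $T^{1-c}$, and the best exponent in Theorem 1(c) lies between $d$ and $O(d^3)$. The proof is in Appendix E.

## 3 Proof Overview

We first show that a predictor who knew the system could predict from a finite window. We then show that not knowing the system costs little.

### 3.1 Nonlinear Cayley–Hamilton Theorems

Let $Y_i(x,u)$ be the $i$-th noiseless output from state $x$ under the input word $u$, and put $\Delta_i(x,x',u)=Y_i(x,u)-Y_i(x',u)$. For $u\in U^{n+1}$ define the **ambiguity**
$$\omega_n(u,\delta)=\max\Big\{\|\Delta_{n+1}(x,x',u)\|:\ x,x'\in X,\ \max_{i\le n}\|\Delta_i(x,x',u)\|\le\delta\Big\}.$$

**Lemma 5.** *For an analytic system without inputs there are $n$ and $L$ such that $\omega_n(\delta)\le L\delta$ for all $\delta\ge0$.*

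**Lemma 6.** *For an analytic system with $m\ge1$ there are $n$, $C$, $\alpha\in(0,1]$ and a nonempty compact set $\mathcal N\subset U^{n+1}$ such that, for all $u$ and all $\delta,\rho\ge0$,*
$$\operatorname{dist}(u,\mathcal N)\,\omega_n(u,\delta)\le C\delta^\alpha,\qquad \operatorname{vol}\{u\in U^{n+1}:\operatorname{dist}(u,\mathcal N)\le\rho\}\le C\rho.$$

An adversary can hide the state for longer than any fixed window and then reveal it. The next lemma says that this cannot happen often.

**Lemma 7.** *For every bounded family and every $\gamma>0$ there is an $n$ with the following property. For every system in the family, every input sequence and every $T\ge n$, at most $\gamma T$ of the rounds $n<t\le T$ have $\omega_n(u_{t-n:t},1/n)\ge\gamma$.*

These lemmas are proved in Appendix B.

### 3.2 Preconditioners of Polylogarithmic Degree

The possible pairs (window, next output) form a compact subanalytic set $Z$, which may be very singular. The region below $Z$ nevertheless has a low-degree description on the grid.

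**Lemma 8.** *Let $Z\subset\mathbb R^r\times\mathbb R$ be compact and subanalytic. For every $b\ge2$ and $\delta=2^{-b}$ there is a polynomial $R^*$ of degree at most $C_Zb^{O(r^2)}$ such that, for all $(z,y)\in\Gamma^{r+1}$:*

- *$R^*(z,y)>0$ if some $(z',y')\in Z$ has $\|z'-z\|\le2\delta$ and $y\le y'-\delta$;*
- *$R^*(z,y)<0$ if no $(z',y')\in Z$ has $\|z'-z\|\le4\delta$ and $y\le y'+\delta$.*

Appendix C proves this lemma and turns it into a mistake bound. Without inputs or noise, level $j$ fails only $\mathrm{poly}(j)$ times. The projections in Algorithm 2 make the error $O(2^{-j})$ when $j$ is the first level to fail. The total error is then at most $\sum_j2^{-j}\mathrm{poly}(j)<\infty$.

## 4 Discussion

For analytic systems, neither chaos nor lack of observability prevents accurate one-step prediction. The rate is governed by the inputs. Adversarial inputs can force nearly linear error, and an inverse-polynomial perturbation of them reduces it to polylogarithmic.

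The results have limits. The window lengths come from ascending chain arguments, and we give no effective bound on them. The algorithm runs in polynomial time but is not designed for practice. Compactness excludes linear systems whose state grows without bound, so the theorems of [1, 2] are not special cases of ours. Under constant noise we bound the error, and we do not compete with the optimal filter. The exact adversarial rate, between $T/\log T$ and $o(T)$, remains open.

## Appendix A: Preliminaries

We use the following published results. All subanalytic sets below are bounded.

**F1 (Noetherianity [19]).** The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian.

**F2 (Dimension [20, 21]).** Subanalytic sets are closed under finite unions, differences, products, closures and projections, and their distance functions are subanalytic. Closures and images under subanalytic maps do not increase dimension. A subanalytic subset of $\mathbb R^N$ has dimension $N$ exactly when it has interior. If a projection maps $A$ into $B$ with fibers of dimension at most $e$, then $\dim A\le\dim B+e$.

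**F3 (Uniformization [20, Theorem 0.1]).** A compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension. Hence, if its dimension is at most $D$, it is a finite union of sets $\Psi([-1,1]^D)$ with $\Psi$ analytic near the cube.

**F4 (Łojasiewicz inequality [20, Theorem 6.4]).** Let $f,h$ be continuous subanalytic functions on a compact subanalytic set, with $h=0$ wherever $f=0$. Then $|h|\le C|f|^\alpha$ for some $C$ and some $\alpha\in(0,1]$.

**F5 (Quantifier elimination [22, Theorem 14.16]).** Consider an existential formula over the reals with $D$ quantified and $\ell$ free variables. Suppose it involves $s\ge2$ integer polynomials of degree at most $q\ge2$, with coefficients of at most $\beta$ bits. Then it is equivalent to a Boolean combination of sign conditions on integer polynomials whose number, degrees and coefficient lengths are at most $\beta(sq)^{O(D\ell)}$.

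**F6 (Learning halfspaces [23]).** There is a deterministic algorithm that maintains a halfspace over $\{-W,\dots,W\}^S$ and updates it when given a misclassified point. As long as the counterexamples are consistent with some halfspace, their number and the total running time are at most $\mathrm{poly}(S,\log W)$.

## Appendix B: Proofs of the Cayley–Hamilton Lemmas

All ideals in this appendix lie in the ring of analytic germs along $X\times X$.

### B.1 Proof of Lemma 5

Let $I_n$ be generated by the coordinates of $\Delta_1,\dots,\Delta_n$. By F1, $I_{n+1}=I_n$ for some $n$. Each coordinate of $\Delta_{n+1}$ is then a combination of the coordinates of $\Delta_1,\dots,\Delta_n$ with analytic coefficients. These coefficients are bounded on the compact set $X\times X$. ∎

### B.2 Proof of Lemma 6

Let $E\subset X\times X$ be the set of pairs that give equal outputs under every input word. Applying a common input maps $E$ into itself.

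By F1, the ideal generated by the coordinates of all the functions $\Delta_i(\cdot,\cdot,u)$ is generated by finitely many of them. So $E$ is semianalytic, and there is an $n_0\ge1$ such that every pair outside $E$ is distinguished by some word within $n_0$ steps. For such a pair, the words in $U^{n_0}$ that fail to distinguish it are zeros of an analytic function that is not identically zero. They therefore form a set of dimension at most $mn_0-1$.

Let $W_i\subset X\times X\times U^{in_0}$ consist of the triples for which the first $in_0$ outputs agree and the pair of states reached lies outside $E$. Deleting the last $n_0$ inputs maps $W_i$ into $W_{i-1}$, because $E$ is invariant. The fibers have dimension at most $mn_0-1$. By F2,
$$\dim W_i\le2d+i(mn_0-1).$$

Set $n=(2d+1)n_0$. The projection $V$ of $W_{2d+1}$ to $U^n$ has dimension less than $mn$. Let $\mathcal N$ be the closure of $V\times U$, or a single point if $V$ is empty. Then $\dim\mathcal N\le M-1$, where $M=m(n+1)$.

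By F3, $\mathcal N$ is a finite union of Lipschitz images of $(M-1)$-dimensional cubes. For $0<\rho\le1$ its $\rho$-neighborhood is thus covered by $O(\rho^{1-M})$ cubes of side $O(\rho)$. This gives the volume bound, which is trivial for $\rho>1$.

If $u\notin\mathcal N$ and $\Delta_1=\dots=\Delta_n=0$, then the pair reached after $n$ steps lies in $E$, so $\Delta_{n+1}=0$. Hence $\operatorname{dist}(u,\mathcal N)\|\Delta_{n+1}\|$ vanishes wherever $\max_{i\le n}\|\Delta_i\|$ does. Applying F4 on $X\times X\times U^{n+1}$ finishes the proof. ∎

### B.3 Proof of Lemma 7

By Montel's theorem, the family $\mathcal F$ is compact under uniform convergence of $(F,g)$. Let $\Omega=\mathcal F\times U^{\mathbb Z}$, a compact metrizable space, and let $\theta$ shift the input sequence to the left. Define
$$K_n=\{(F,g,u)\in\Omega:\ \omega_n(u_{-n:0},1/n)\ge\gamma\},\qquad K=\bigcap_nK_n.$$

Each $K_n$ is closed, since witnessing pairs $(x,x')$ have convergent subsequences. For $n'\ge n$, advancing a witness for $K_{n'}$ by $n'-n$ steps shows that $\omega_n(u_{-n:0},1/n')\ge\gamma$. So the sets $K_n$ decrease. Letting $n'\to\infty$ also shows that every point of $K$ has $\omega_n(u_{-n:0},0)\ge\gamma$ for all $n$.

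**Every forward orbit meets $K$ finitely often.** Fix $(F,g,u)$, and let $I_t$ be generated by the coordinates of $\Delta_i(\cdot,\cdot,u_{1:i})$ for $i\le t$. If $t\ge2$ and $\theta^t(F,g,u)\in K$, then $\omega_{t-1}(u_{1:t},0)>0$. So some pair is a zero of $I_{t-1}$ and not of $I_t$. By F1, this happens for only finitely many $t$.

By dominated convergence, every $\theta$-invariant probability measure $\mu$ therefore satisfies
$$\mu(K)=\lim_{t\to\infty}\mu(\theta^{-t}K)=0.$$

**Uniformity.** Suppose the lemma fails. Then for each $n$ there are a point $\xi_n\in\Omega$ and a horizon $T_n\ge n$ such that the empirical measure $\mu_n$ of $\theta\xi_n,\dots,\theta^{T_n}\xi_n$ has $\mu_n(K_n)>\gamma$. Pass to a subsequence converging weakly to some $\mu$. The limit is invariant because $T_n\to\infty$.

For each fixed $N$, the set $K_N$ is closed and contains $K_n$ for all $n\ge N$. Thus $\mu(K_N)\ge\limsup_n\mu_n(K_N)\ge\gamma$. Letting $N\to\infty$ gives $\mu(K)\ge\gamma$, a contradiction. ∎

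## Appendix C: General Form of the Main Result

### C.1 Proof of Lemma 8

**Step 1: polynomial approximation.** By F3, $Z$ is a finite union of sets $\Psi([-1,1]^{r+1})$ with $\Psi$ analytic near the cube. The Chebyshev coefficients of each $\Psi$ decay geometrically. Truncating and rounding them gives a polynomial map within $\delta$ of $\Psi$, of degree $O_Z(b)$, with dyadic coefficients of $O_Z(b)$ bits.

Let $\tilde Z$ be the union of the images of the cube under these maps, and put
$$A=\{(z,y):\ \text{some }(z',y')\in\tilde Z\text{ has }\|z'-z\|\le3\delta\text{ and }y\le y'\}.$$
The sets $Z$ and $\tilde Z$ are within Hausdorff distance $\delta$. It therefore suffices to make $R^*$ positive at the grid points in $A$ and negative at the others.

**Step 2: elimination.** By F5, membership in $A$ is determined by the signs, in $\{-,0,+\}$, of integer polynomials $P$ whose number, degrees and coefficient lengths are at most an integer $H=C_Zb^{O(r^2)}$.

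On the grid, $2^{bH}P$ is an integer. So the two polynomials $2^{bH+1}P\pm1$ take odd integer values there, and their signs determine the sign of $P$. We obtain polynomials $q_1,\dots,q_s$ of degree at most $H$, with $s\le2H$, such that
$$1\le|q_i|\le2^\lambda\quad\text{on the grid},$$
where $\lambda=O((b+r)H)$ is an integer. There is a function $f:\{\pm1\}^s\to\{\pm1\}$ such that a grid point lies in $A$ exactly when $f(\operatorname{sign}q_1,\dots,\operatorname{sign}q_s)=1$.

**Step 3: combining the signs.** Following [11], let
$$\pi(v)=\prod_{h=0}^{\lambda}(v+2^h)^{2s}.$$
For $1\le v\le2^\lambda$, each ratio $|2^h-v|/(2^h+v)$ is at most $1$. The ratio with $2^h\le v<2^{h+1}$ is at most $1/3$. Hence $0\le\pi(-v)\le9^{-s}\pi(v)$. Define
$$R^*=\sum_{e\in\{\pm1\}^s}f(e)\prod_{i=1}^s\pi(e_iq_i).$$
At a grid point, consider the term with $e_i=\operatorname{sign}q_i$ for all $i$. The absolute values of the other terms sum to at most $(1+9^{-s})^s-1<1$ times its absolute value. So $R^*$ has the required sign. Its degree is at most $2s^2(\lambda+1)H\le C_Z'b^{O(r^2)}$. ∎

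### C.2 Mistake Bounds for Arbitrary Sequences

Fix a view, an output coordinate $y_t$, and a compact set $Z\subset\mathbb R^{r+1}$. Call round $t$ **$(\delta,\varepsilon)$-determined** if both of the following hold:

1. Some $(z,y)\in Z$ has $\|z-z_t\|\le\delta$.
2. Every $(z,y)\in Z$ with $\|z-z_t\|\le5\delta$ has $|y-y_t|\le\varepsilon/4$.

Say that level $j$ **fails** in round $t$ if $t<j$ or its median has error above $3\cdot2^{-j}$. Let $M_j$ be the number of its failures up to time $T$.

**Theorem C.1.** *For every data sequence and every $J\ge0$, Algorithm 2 has error above $9\cdot2^{-J}$ in at most $\sum_{j\le J}M_j$ of the first $T$ rounds, and*
$$\sum_{t\le T}|\hat y_t-y_t|\le18\sum_{j=1}^J2^{-j}M_j+9\cdot2^{-J}T.\tag{3}$$
*Let $b\ge j+4$, and suppose that $B$ of these rounds are not $(2^{-b},2^{-j})$-determined. Then*
$$M_j\le C_1+6B,\tag{4}$$
*where $C_1$ depends only on the view and $b$. If $Z$ is subanalytic, then also*
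$$M_j\le C_2\,b^{O(r^3)}(1+B),\tag{5}$$
*where $C_2$ depends only on the view and $Z$.*

*Proof.* **Combining the levels.** Suppose levels $1,\dots,J$ do not fail in round $t$. We claim that $|s_j-y_t|\le3\cdot2^{-j}$ for $j\le J$. This holds for $j=0$. If it holds for $j-1$, then the interval used at level $j$ contains $y_t$, so projecting onto it does not increase the median's error.

The levels after $J$ move the prediction by at most $6\cdot2^{-J}$ in total, so the final error is at most $9\cdot2^{-J}$. In particular, if $j$ is the first level to fail, the error is at most $18\cdot2^{-j}$. This proves the first assertion and (3).

**Combining the experts.** Write $\varepsilon=2^{-j}$ and $\delta=2^{-b}\le\varepsilon/16$. Let $m_e$ count the rounds, from $\tau(e)$ on, in which expert $e$ has error above $\varepsilon$. An expert is penalized only when its error exceeds $\varepsilon$. Its initial weight is at least $2^{-\tau(e)}$, so its final weight is at least $2^{-2\tau(e)-m_e}$.

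Whenever the median has error above $3\varepsilon$, experts carrying at least half the weight are penalized. The total weight, initially at most $1$, is then multiplied by at most $3/4$. Since $\log_2(4/3)>1/3$ and $j\le\tau(e)$,
$$M_j\le7\tau(e)+3m_e.\tag{6}$$

**The table.** Let $s<t$ be consecutive visits to the same grid point, and suppose both rounds are determined. Choose $(z,y)\in Z$ with $\|z-z_s\|\le\delta$. Then $\|z-z_t\|\le3\delta$, so $y$ is within $\varepsilon/4$ of both $y_s$ and $y_t$. The prediction $\bar y_s$ thus has error at most $\varepsilon$.

An undetermined round affects only itself and the next visit to its grid point. Hence $m_e\le|\Gamma|^r+2B$, and (6) gives (4).

**The polynomial expert.** Let $k$ be the degree bound of Lemma 8, rounded up. In a determined round, that lemma gives, for $y\in\Gamma$,
$$R^*(\bar z_t,y)>0\ \text{ if }y\le\bar y_t-\tfrac\varepsilon4-2\delta,\qquad R^*(\bar z_t,y)<0\ \text{ if }y>\bar y_t+\tfrac\varepsilon4+2\delta.$$
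Since $\varepsilon/4+2\delta<\varepsilon/2$, every counterexample from a determined round agrees with $R^*$. So every run of the halfspace learner that ends in a restart contains an undetermined round. There are at most $B+1$ runs.

There are at most $(k+1)^{r+1}$ monomials. Multiplied by $2^{bk}$, their values on the grid are integers of absolute value at most $2^{bk}$. By F6, each run contains at most $C\,b^{O(r^3)}$ counterexamples.

Finally, suppose a round yields no counterexample, and let $[l,l+\delta]$ be its final interval. Each endpoint is either an original endpoint or a tested midpoint, so $l<\bar y_t+\varepsilon/2$ and $l+\delta>\bar y_t-\varepsilon/2$. Thus $|l-y_t|\le\varepsilon/2+2\delta\le\varepsilon$.

It follows that $m_e\le C\,b^{O(r^3)}(1+B)$. Also $\tau(e)\le C\,b^{O(r^3)}$, so (6) gives (5). ∎

## Appendix D: Proofs of Theorems 1–3

It suffices to treat one output coordinate and then sum over the $p$ coordinates. Constants may change from line to line.

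### D.1 From Ambiguity to Determined Rounds

Fix $n$ and take the view with $\Pi=I$. Let $Z$ be the compact subanalytic set of points
$$\big((Y_1(x,u),\dots,Y_n(x,u),u),\ Y_{n+1}(x,u)\big),\qquad x\in X,\ u\in U^{n+1},$$
keeping only the chosen coordinate of $Y_{n+1}$. For $t>n$, put $\tilde\eta_t=\sum_{s=t-n}^t\eta_s$.

The maps $F$ and $g$ are Lipschitz, uniformly over a bounded family by Cauchy's estimates. So there is a $\Lambda\ge1$, depending only on $n$ and the family, such that $Y_1,\dots,Y_{n+1}$ are $\Lambda$-Lipschitz in $u$ and
$$\|y_{t-n-1+i}-Y_i(x_{t-n-1},u_{t-n:t})\|\le\Lambda\tilde\eta_t\qquad(1\le i\le n+1).$$

**Lemma D.1.** *A round $t>n$ is $(\delta,\varepsilon)$-determined if $\Lambda\tilde\eta_t\le\delta$ and $\omega_n(u_{t-n:t},11\Lambda\delta)+6\Lambda\delta\le\varepsilon/4$.*

*Proof.* Write $x=x_{t-n-1}$ and $u=u_{t-n:t}$. The point of $Z$ generated by $(x,u)$ gives the first condition.

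For the second, suppose $(x',u')$ generates a window within $5\delta$ of $z_t$. Then $\|u'-u\|\le5\delta$, so for $i\le n$,
$$\|Y_i(x',u)-Y_i(x,u)\|\le5\Lambda\delta+5\delta+\delta\le11\Lambda\delta.$$
Therefore $\|Y_{n+1}(x',u')-y_t\|\le5\Lambda\delta+\omega_n(u,11\Lambda\delta)+\delta\le\varepsilon/4$. ∎

### D.2 Proof of Theorem 1

Take $n$ and $L$ from Lemma 5. Choose an integer $b_0\ge4$ with $(11L+6)\Lambda2^{-b_0}\le1/4$, and put $c=2^{-b_0}/((n+1)\Lambda)$. At level $j$ use $b=j+b_0$.

By Lemma D.1, a round $t>n$ is determined unless $\eta_s>c2^{-j}$ for some $s\in[t-n,t]$. So (5) gives
$$M_j\le Cj^a\big(1+\#\{t\le T:\eta_t>c2^{-j}\}\big).$$

**(a)** Apply (3) with the largest $J\ge1$ such that $c2^{-J}\ge\eta$. Take $J=0$ if there is none, and let $J\to\infty$ if $\eta=0$. The first term is at most $C\sum_jj^a2^{-j}$, and the second is at most $18\eta T/c$.

**(b)** Let $J\to\infty$ in (3) and exchange the sums over $j$ and $t$. Round $t$ contributes at most
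$$C\sum_{j:\,c2^{-j}<\eta_t}j^a2^{-j}\le C\eta_t\log^a(2+1/\eta_t).$$

**(c)** We use a view with only $r=2d+1$ features. Let $\Phi=(Y_1,\dots,Y_n):X\to\mathbb R^N$. The nonzero differences $v=\Phi(x)-\Phi(x')$ form a subanalytic set of dimension at most $2d$. For each such $v$, the matrices $\Pi\in[-1/N,1/N]^{r\times N}$ with $\Pi v=0$ form a set of dimension at most $rN-r$.

By F2, the union of these sets of matrices has a closure of dimension at most $rN-1$. So some rational $\Pi$ in the box avoids it. For this $\Pi$, the equality $\Pi\Phi(x)=\Pi\Phi(x')$ implies $\Phi(x)=\Phi(x')$, and hence $\Delta_{n+1}(x,x')=0$. By F4,
$$\|\Delta_{n+1}(x,x')\|\le C\|\Pi\Phi(x)-\Pi\Phi(x')\|^\alpha.$$

Take $Z=\{(\Pi\Phi(x),Y_{n+1}(x)):x\in X\}$. Without noise, every round $t>n$ is $(2^{-b},2^{-j})$-determined for a suitable $b=O(j)$. Thus (5) gives $M_j\le Cj^{O(d^3)}$ for all $T$. The first assertion of Theorem C.1, with $J=\lceil\log_2(9/\varepsilon)\rceil$, finishes the proof. ∎

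### D.3 Proof of Theorem 2

Take $n$, $\alpha$ and $\mathcal N$ from Lemma 6. Let $\delta=2^{-b}$ be the smallest power of two with
$$\delta\ge\max\{(n+1)\Lambda\eta,\ (\sigma^{n+1}/T)^{2/\alpha}\}.$$
Let $J$ be the largest positive integer with $48\Lambda\delta\le2^{-J}$, or $J=0$ if there is none. In either case $2^{-J}\le96\Lambda\delta$.

For $1\le j\le J$ we have $b\ge j+4$. By Lemmas D.1 and 6, a round $t>n$ is $(\delta,2^{-j})$-determined unless $\operatorname{dist}(u_{t-n:t},\mathcal N)\le C2^j\delta^\alpha$. The word $u_{t-n:t}$ has density at most $\sigma^{-(n+1)}$, so this event has probability at most $C\sigma^{-(n+1)}2^j\delta^\alpha$. By (5),
$$\mathbb EM_j\le Cb^a\big(1+\sigma^{-(n+1)}2^j\delta^\alpha T\big).$$

If $J\ge1$, then $J\le b=O(\log(2T/\sigma))$ and $b^{a+1}\delta^{\alpha/2}\le C$. So in all cases (3) yields
$$\mathbb EL_T\le C\log^a(2T/\sigma)+C\sigma^{-(n+1)}\delta^{\alpha/2}T.$$
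By the choice of $\delta$, the last term is at most $C+C\sigma^{-(n+1)}\eta^{\alpha/2}T$. Enlarging $a$ proves the theorem for $\eta\le1$. For $\eta>1$ it follows from $L_T\le2T$. ∎

### D.4 Proof of Theorem 3

Fix $J\ge1$, put $\gamma=2^{-J}/8$, and take $n$ from Lemma 7. Choose $\delta=2^{-b}$ with $11\Lambda\delta\le1/n$ and $6\Lambda\delta\le\gamma$. Then $b\ge J+4$. Set $\eta=\gamma\delta/((n+1)\Lambda)$.

If $\sum_{t\le T}\eta_t\le\eta T$, then at most $\gamma T$ rounds have $\Lambda\tilde\eta_t>\delta$. By Lemmas 7 and D.1, for $T\ge n$ and each $j\le J$, at most $n+2\gamma T$ rounds are not $(\delta,2^{-j})$-determined.

So (4) gives $M_j\le C+12\gamma T$, where $C$ depends only on the family and $J$. By (3),
$$L_T\le p\,(18C+288\gamma T).$$
Choose $J$ so that $288p\gamma\le\varepsilon/2$, and then take $T_0=\max\{n,36pC/\varepsilon\}$. ∎

## Appendix E: Proof of Theorem 4

The Chebyshev polynomial $Q(x)=4x^3-3x$ maps $[-1,1]$ to itself, and maps each of $[1/2,1]$ and $[-1,-1/2]$ onto $[-1,1]$. By pulling back, any finite sequence of these two intervals is visited in order by the orbit of some point.

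**(a)** Take $F=Q$, and let $g:[-1,1]\to[-1,1]$ be a smooth function equal to $\pm1$ on $\pm[1/2,1]$. Every sign sequence of length $T$ is an output sequence. For uniformly random signs, any predictor has expected error at least $1$ in each round.

**(b)** Let $X=[-1,1]^3$, and write $u=(u',u'')$ and $\lambda=(u')^2$. Put $h(s)=(3s-s^3)/2$. For a real polynomial $\phi$ bounded by $1$ on the complex disc of radius $2$, define
$$F(s,u)=\Big((1-\lambda)s_1+\lambda Q(s_1),\ \ (1-\lambda)h(s_2)+\lambda s_1,\ \ \lambda\,\frac{s_2+\phi(u'')}2\Big),\qquad g(s)=s_3.$$
These maps preserve $X$ and lie in one bounded family.

Let $\ell=\lceil2\log_2T\rceil+2$ and $J=\lfloor(T-1)/(\ell+1)\rfloor$. Use the input $(1,i/T)$ at the times $t_i=1+i(\ell+1)$ for $0\le i\le J$, and the input $(0,0)$ otherwise. Given signs $e_1,\dots,e_J$, start from $(s_1,0,0)$, where $e_iQ^{i-1}(s_1)\in[1/2,1]$ for all $i$. Here powers denote iteration.

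The output at time $t_0$ is $\phi(0)/2$. For $i\ge1$ the output at time $t_i$ is
$$\tfrac12\big(\beta_i+\phi(i/T)\big),\qquad\text{where }\beta_i=h^\ell(Q^{i-1}(s_1)).$$
All other outputs are zero.

The map $h$ is odd, preserves $[0,1]$, and satisfies $1-h(s)\le\frac32(1-s)^2$ there. Hence
$$|\beta_i-e_i|\le(3/4)^{2^\ell}\le3^{-T^2}.$$
There are two ways to make the output at each $t_i$ with $i\ge1$ exactly $e_i/2$, while keeping all other outputs zero.

- Take $\phi=0$ and add observation noise of size at most $3^{-T^2}$.
- Use no noise, and let $\phi$ interpolate the values $\phi(0)=0$ and $\phi(i/T)=e_i-\beta_i$. On the disc of radius $2$, each Lagrange basis polynomial is bounded by $(3T)^J$. So $|\phi|\le(3T)^T3^{-T^2}\le1$ there, as required.

The inputs do not depend on the signs. For uniformly random signs, any predictor therefore has expected total error at least $J/2=\Omega(T/\log T)$.

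**(c)** Let $X$ be the $d$-torus with $F(\theta)=\theta+2\pi\psi$ and initial state $0$, where $\psi\in\mathbb R^d$ is badly approximable. By the transference theorem [24, Chapter V], there is a $C$ such that, for every $t\ge1$, the numbers $\nu\cdot\psi$ with $\nu\in\mathbb Z^d$ and $\|\nu\|\le Ct^{1/d}$ are $\frac1{100t}$-dense modulo $1$. Let
$$g(\theta)=c\sum_{\nu\in\mathbb Z^d}e^{-\|\nu\|}\big(\xi_\nu\cos(\nu\cdot\theta)+\xi'_\nu\sin(\nu\cdot\theta)\big),$$
with independent standard Gaussian coefficients. Almost surely $g$ is analytic. For small $c>0$, we have $|g|\le1$ with positive probability. Extend the predictor arbitrarily to outputs outside $[-1,1]$.

Given $y_{1:t-1}$, the output $y_t$ is Gaussian with variance
$$V_t=c^2\min_P\sum_\nu e^{-2\|\nu\|}\,|P(e^{2\pi i\nu\cdot\psi})|^2,$$
where $P$ ranges over real monic polynomials of degree $t-1$. Each such $P$ has maximum modulus at least $1$ on the unit circle. By Bernstein's inequality and the density above, $|P(e^{2\pi i\nu\cdot\psi})|\ge1/2$ for some $\nu$ with $\|\nu\|\le Ct^{1/d}$. Thus $\sqrt{V_t}\ge\frac c2e^{-Ct^{1/d}}$.

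Any predictor has $|\hat y_t-y_t|\le\sqrt{V_t}/t^2$ with probability at most $t^{-2}$. By the Borel–Cantelli lemma, almost surely its error exceeds $e^{-C't^{1/d}}$ for all large $t$. By Fubini's theorem, this holds for some fixed analytic $g$ with $|g|\le1$, almost surely over the predictor's randomness. For that system, $\Omega(\log^d(1/\varepsilon))$ rounds have error above $\varepsilon$. ∎
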